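# The price of double counting in decentralized non-parametric learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a network of agents can learn a Lipschitz function on $[0,1]^d$ when messages have $b$ bits and the links change in a way unknown to the agents. If $n$ measurements can reach an agent within $t\ge 2$ rounds, its minimax squared error is, up to logarithmic factors, $\nu^{-2/(d+2)}+b^{-2/d}$, where $\nu=bt\,((1+n/b)^{1/t}-1)$. For $t\ge\log_2(n/b)$ and $b$ above a polylogarithmic threshold, the rate is determined up to constants: the $n$ measurements are worth of order $b\ln(1+n/b)$. The lower bound covers all protocols, and the upper bound is attained by an explicit tuple-merging algorithm.

## 1 Introduction

Sensor networks without a fusion center learn by passing estimates from neighbor to neighbor. Two estimates arriving at an agent may rest on the same measurements, and averaging them then counts these measurements twice. This is the problem of double counting, also called data incest. Several strategies are in use against it.

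Conservative rules give up averaging. Covariance intersection [3], applied to scalar estimates, keeps the one with the smaller variance. Wachel, Kowalczyk and Rojas [1] use the same principle to learn a Lipschitz function: agents exchange short tuples and use the one with the tightest error bound. The optimality results [4, 5] for covariance intersection concern linear rules and a single fusion step.

Other methods keep track of where the data come from. The algorithm of [2] stores one tuple per agent and evaluation point. It approaches centralized accuracy, but the amount of data to be forwarded grows with the network. Mass-conserving gossip [6] uses short messages, but has to wait for the network to mix. Duplicate-insensitive sketches [7, 8, 9] travel at the speed of flooding. With $b$ bits they give a relative accuracy of order $b^{-1/2}$ [10], which is worth about $b$ measurements.

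Could a better message format combine short tuples with centralized accuracy? The known lower bounds do not decide this. Minimax rates for regression under bit constraints [11, 12, 13] concern a known architecture with a fusion center. Lower bounds for counting in directed networks [14] and for summation under failures [15] concern a prescribed function of the inputs, whereas an estimator may discard data. Closest in spirit is the work of Dasaratha and He [16]. They show that shared, unobserved predecessors can limit Bayesian agents to a bounded gain per generation. Their agents, however, only announce posterior beliefs and cannot choose a code.

We show that on an unknown, changing network the answer is no, and we determine what can be achieved instead. The main contributions are as follows:

- For every protocol, there is a network in which $n$ measurements that can reach an agent in $t$ rounds are worth at most of order
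$$\nu=\nu(n,b,t):=bt\left((1+n/b)^{1/t}-1\right). \tag{1}$$
Already for $t=2$, centralized accuracy requires messages of $\Omega(n)$ bits.
- We give an algorithm that attains (1) up to a logarithmic factor for every $t$, and up to a constant for $t\ge\log_2(n/b)$, provided a message is long enough to describe the estimate. It improves on the value $b$ of a sketch by a factor that is unbounded as $n/b\to\infty$.
- These bounds give the minimax rate of Lipschitz regression as a function of the sample size, the message length and the time horizon.
- For $t\ge\log_2(n/b)$, the rate does not change if agents see their current neighbors before transmitting and address each of them separately.

Section 2 states the problem. Section 3 contains the information bound, the algorithm and the main theorem. Section 4 illustrates the rate and Section 5 concludes. Technical proofs are in the Appendix.

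## 2 Problem formulation

Agents $\mathcal M=\{1,\dots,M\}$ communicate in rounds $s=1,\dots,t$. Round $s$ takes place between times $s-1$ and $s$. Its working links form an undirected graph $\mathcal G_s$ with neighborhoods $\mathcal N_{k,s}$. At each time $s=0,\dots,t$, an agent $k$ may take a measurement
$$y_{k,s}=m(\xi_{k,s})+\eta_{k,s},\qquad \xi_{k,s}\in\mathcal D=[0,1]^d .$$

In round $s$, every agent broadcasts $b$ bits computed from all it has seen up to time $s-1$. It receives the messages of its neighbors in $\mathcal G_s$, together with their identities. A *protocol* is any such set of rules, with an estimator $\hat m_{k,t}$. Memory and computation are unlimited, shared randomness is allowed, and all parameters of the problem are known.

A *scenario* consists of the graphs $\mathcal G_1,\dots,\mathcal G_t$ and the set of pairs $(k,s)$ at which measurements are taken. It is fixed independently of the data and of the agents' coins, and it is not disclosed. The measurements *accessible* to $k$ at time $s$ form the set
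$$A_{k,s}=\{\text{measurement of $k$ at time $s$, if any}\}\ \cup\bigcup_{l\in\mathcal N_{k,s}\cup\{k\}}A_{l,s-1},$$
where the last union is empty for $s=0$. With unlimited messages, agent $k$ could collect exactly this set.

*Assumption 1.* The function $m\colon\mathcal D\to[-1,1]$ satisfies $|m(\xi)-m(\xi')|\le L\|\xi-\xi'\|_\infty$ for a known $L>0$.

*Assumption 2.* The explanatory data $\xi_{k,s}$ are independent and uniform on $\mathcal D$.

*Assumption 3.* Given all explanatory data, the disturbances are independent and satisfy $\mathbb E\exp(\gamma\eta_{k,s})\le\exp(\gamma^2/2)$ for all $\gamma\in\mathbb R$.

Assumption 2 serves only to define a minimax rate. The error bound for the algorithm holds for arbitrary fixed locations, so agents may have narrow local domains as in [1]. Assumption 3 lets the noise law depend on $\xi$ and $m$. It covers standard Gaussian noise and binary sensors with $y\in\{-1,1\}$. An agent that takes no measurements can be thought of as one whose local domain lies outside the region of interest.

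Fix an agent $k$. We study the minimax risk
$$R(n,b,t):=\inf_{\text{protocols}}\ \sup\ \mathbb E\int_{\mathcal D}\big(\hat m_{k,t}(x)-m(x)\big)^2dx .$$
The supremum is over all scenarios with $|A_{k,t}|\ge n$ and all $m$ and noise laws allowed above.

Below, $\log$ is to base 2, $\Lambda:=\lceil\log(4M(t+1))\rceil$, and $c,C$ denote positive constants depending at most on $d$ and $L$. We use the elementary bounds
$$b\ln(1+n/b)\le\nu\le\min\{n,\ bt(n/b)^{1/t}\},\qquad \nu\le 2b\ln(1+n/b)\ \text{ if }t\ge\log(n/b). \tag{2}$$

## 3 Non-parametric learning over an unknown network

We begin with a limit on the information that any protocol can deliver. It is not specific to regression. Let $(P_\theta)$ be a family with positive densities $p_\theta$ that are smooth in $\theta\in\mathbb R^N$ and can be differentiated under the integral sign. Write $Z=\nabla_\theta\ln p_\theta(\omega)$ for the score of one measurement $\omega$, and $|\cdot|$ for the Euclidean norm.

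**Lemma 1.** *Let $M>2nt$. There is a random scenario, whose law depends only on $(n,b,t)$, in which $|A_{k,t}|\ge n$ and the following holds. If the measurements are i.i.d. with law $P_\theta$, then under every protocol the view of agent $k$ is a function of an observation whose Fisher information matrix satisfies*
$$\operatorname{tr}I(\theta)\le\begin{cases}CB^2\nu,&\text{if }|Z|\le B,\\[2pt] CB^2\nu\ln(e+n/b),&\text{if }\mathbb E\exp\big(|Z|^2/(3B^2)\big)\le2.\end{cases}$$

*Proof.* See the Appendix. ∎

The scenario is layered. Each relay hears one sender of its own and a random half of a *core* of $2D$ senders common to its layer. It cannot tell which sender is its own, so that sender's measurement keeps only a fraction $O(b/D)$ of its information. The core carries information too. We therefore let the cores grow geometrically, and draw each one from messages already weakened by the previous core.

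We now describe the algorithm. Its parameters are a bandwidth $h$ with $1/h\in\mathbb N$, an integer $a\ge1$ and a power of two $K$. Put
$$Q:=32\cdot2^aK,\qquad J:=64\Lambda+1,\qquad g(X):=-Q\ln\big(1-\min\{X/Q,\tfrac12\}\big).$$
The domain is divided into $N=h^{-d}$ cubic cells, and a message contains one tuple for each cell. The tuple for a set $A$ of measurements in a given cell has three parts.

- **Clock.** Each measurement draws $J$ independent integers $G\in\{0,\dots,\Lambda\}$ with $\mathbb P(G\ge r)=2^{-r}$. The clock of $A$ is their coordinatewise maximum, and is zero if $A=\varnothing$. Its median is the *level* $\operatorname{lev}(A)$, a rough estimate of $\log|A|$.
- **Bitmaps.** A measurement has three weights, $w^0=1$, $w^+=\max\{y,0\}$ and $w^-=\max\{-y,0\}$. For each weight $w$ and each *scale* $p\in\{0,\dots,\Lambda\}$, it draws $Q$ independent bits, each equal to one with probability $1-\exp(-2^{-p}w/Q)$. The bitmaps of $A$ are the bitwise ORs. Only the scales $p\ge\operatorname{lev}(A)-\log K$ are kept.
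- **Accumulators.** These are two numbers $\psi,\kappa$, which serve as the numerator and denominator of a Nadaraya–Watson estimator. Both are zero for the empty set and for a new measurement.

All draws are independent given the data, and are made once, by the agent that takes the measurement. Clocks and bitmaps are unaffected by duplicates.

**Algorithm 1.** Model learning (agent $k$, one cell, time $s\ge1$)

1. List in a fixed order the agent's previous tuple, the received tuples, and the tuple of its new measurement, if there is one in this cell.
2. Let $r_0$ be the largest level in the list. Copy $(\psi,\kappa)$ from the first tuple of level $r_0$.
3. Let $A$ be the union of the listed sets. For $r=\max\{r_0,1\}+1,\dots,\operatorname{lev}(A)$:
   - let $U_r$ be the union of the shortest initial segment of the list whose union has level at least $r$;
   - set $p_r=\max\{0,\ r_0-\log K,\ r-\log K-a\}$;
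   - let $X^0,X^+,X^-$ count the ones in the three bitmaps of $U_r$ at scale $p_r$;
   - add $g(X^+)-g(X^-)$ to $\psi$ and $g(X^0)$ to $\kappa$, each rounded to a multiple of $1/K$.
4. Store the clock of $A$, its kept bitmaps and $(\psi,\kappa)$. Broadcast this tuple in the next round, using the code given in the Appendix. If it does not fit, broadcast the empty tuple.

At time $0$ the stored tuple is that of the agent's measurement in the cell, or the empty one.

**Algorithm 2.** Model exploiting (agent $k$, argument $x$)

1. Read $(\psi,\kappa)$ from the stored tuple of the cell containing $x$.
2. Return $\hat m_{k,t}(x)=\psi/\kappa$ clipped to $[-1,1]$, or $0$ if $\kappa=0$.

**Remark 1.** The clock and bitmaps are versions of known sketches [7, 9, 17], and their compression is studied in [10]. Keeping a running sum along a sketch's history recalls the counters of [18, 19]. Here the purpose is statistical. Each time the accessible set doubles, the sketch yields a nearly independent estimate of the same value of $m$. The accumulators retain these estimates, and since they are copied from a single parent, no estimate is added twice.

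**Lemma 2.** *Let Assumptions 1 and 3 hold, with arbitrary fixed explanatory data, and let $K\ge\Lambda^2$. There is an absolute constant $C_1\ge4$ such that Algorithms 1 and 2, run with $C_1aK$ bits per cell, satisfy for every scenario, agent $k$ and $x\in\mathcal D$*
$$\mathbb E\big(\hat m_{k,t}(x)-m(x)\big)^2\le C\Big(L^2h^2+\frac1{1+S}\Big),$$
$$S:=K\ln\Big(1+\frac{n_x}K\Big)+2^aK\Big(\log\frac{n_x}K-1-(a-1)t\Big)_+ ,$$
*where $n_x$ is the number of measurements in $A_{k,t}$ that lie in the cell of $x$.*

*Proof.* See the Appendix. ∎

With $a=1$ the algorithm needs no information about the network other than $\Lambda$. The two lemmas give the main result.

**Theorem 1.** *Let Assumptions 1–3 hold, let $t\ge2$ and $M>2nt$, and put $a=\max\{1,\lfloor t^{-1}\log(n/b)\rfloor\}$. Then*
$$c\left(\nu^{-\frac2{d+2}}+b^{-\frac2d}\right)\le R(n,b,t)\le C\left(\Big(\frac\nu a\Big)^{-\frac2{d+2}}+\Big(\frac b{a\Lambda^2}\Big)^{-\frac2d}\right). \tag{3}$$
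*In particular, if $t\ge\log(n/b)$ and $b\ge\Lambda^{2d+2}$, then, up to constants depending only on $d$ and $L$,*
$$R(n,b,t)\asymp\big(b\ln(1+n/b)\big)^{-\frac2{d+2}}. \tag{4}$$
*If the noise is known to be standard Gaussian, the lower bound in (3) holds with $\nu\ln(e+n/b)$ in place of $\nu$.*

*Proof. Upper bound.* Let
$$1/h=\left\lfloor\min\left\{(\nu/a)^{1/(d+2)},\ \big(b/(2C_1a\Lambda^2)\big)^{1/d}\right\}\right\rfloor .$$
If the right side is zero, the estimator $\hat m=0$ suffices. Otherwise let $K$ be the largest power of two with $C_1aKN\le b$. Then $K>b/(2C_1aN)\ge\Lambda^2$.

By Chebyshev's inequality, $n_x\ge n/(2N)$ except with probability at most $4N/n\le4N/\nu$. When $n_x\ge n/(2N)$, we have $n_x/K\ge 2n/b$.

If $\log(n/b)\ge t$, then $\log(n/b)-(a-1)t\ge t$, so $S\ge2^aKt\ge\frac12Kt(n/b)^{1/t}$. Otherwise we use $S\ge K\ln(1+n/b)$. In both cases (2) gives $S\ge K\nu/(2b)\ge c\nu/(aN)$. Lemma 2 bounds the risk by $C(h^2+aN/\nu)\le Ch^2$, which is the upper bound in (3).

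*Lower bound.* For a partition into $N=h^{-d}$ cells, let $\phi_j(x)$ be $\min\{L,1\}$ times the $\ell_\infty$-distance from $x$ to the complement of cell $j$ in $\mathbb R^d$. Then $0\le\phi_j\le h/2$ and $\|\phi_j\|_2^2=ch^{d+2}$. For $\theta\in[-1,1]^N$, the function $m_\theta=\sum_j\theta_j\phi_j$ satisfies Assumption 1. With $\hat\theta_j=\langle\hat m_{k,t},\phi_j\rangle/\|\phi_j\|_2^2$, Bessel's inequality gives
$$\|\hat m_{k,t}-m_\theta\|_2^2\ge ch^{d+2}|\hat\theta-\theta|^2 . \tag{5}$$

Let $y\in\{-1,1\}$ have conditional mean $m_\theta(\xi)$. Assumption 3 holds by Hoeffding's lemma. The score has coordinates $y\phi_j(\xi)/(1+ym_\theta(\xi))$, of which at most one is nonzero. Hence $|Z|\le h$, and Lemma 1 gives $\operatorname{tr}I(\theta)\le Ch^2\nu$.

Give $\theta$ the prior density $\prod_j\cos^2(\pi\theta_j/2)$. For this prior, the van Trees inequality [20] states that every estimator satisfies
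$$\mathbb E|\hat\theta-\theta|^2\ge\frac{N^2}{\mathbb E\operatorname{tr}I(\theta)+\pi^2N}.$$
Take $1/h=\lceil\nu^{1/(d+2)}\rceil$. Then $h^2\nu\le N$, so the right side is at least $cN$. By (5), the average risk is at least $ch^2\ge c\nu^{-2/(d+2)}$, where we used $\nu\ge\ln2$. Some fixed scenario and some $\theta$ have at least this risk.

For Gaussian noise, $|Z|\le h|\eta|$ and $\mathbb E e^{\eta^2/3}=\sqrt3$. The same argument applies with the second case of Lemma 1.

For the term $b^{-2/d}$, let $n$ measuring agents reach $k$ through one relay, which is linked to $k$ in one round only. Let $\theta$ be uniform on $\{-1,1\}^N$ with $1/h=\lceil(3b)^{1/d}\rceil$. Fix the coins, and let $T$ be the relay's message. Independence of the coordinates and Pinsker's inequality give
$$b\ln2\ge\sum_jI(\theta_j;T)\ge\tfrac12\sum_j\mathbb E\big(\mathbb E[\theta_j\mid T]\big)^2 .$$
So $\mathbb E|\hat\theta-\theta|^2\ge N-2b\ln2\ge N/2$, and (5) gives a risk of at least $cb^{-2/d}$.

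Finally, under the conditions of (4) we have $a=1$ and $\nu\asymp b\ln(1+n/b)\le b\Lambda$. Also $(b/\Lambda^2)^{d+2}\ge(b\Lambda)^d$. So the first term dominates on both sides of (3). ∎

The lower bound does not depend on the agents broadcasting blindly, or on the links being short-lived.

**Corollary 1.** *The bound $R\ge c\nu^{-2/(d+2)}$ also holds in the following models.*

1. *Each agent learns its current neighbors before transmitting, and may send each of them a different $b$-bit message. Here $\nu=\nu(n,b,\lceil t/3\rceil)$ and $M\ge9n^2t$. In particular, (4) is unchanged.*
2. *The network is a fixed, unknown directed graph whose links work in every round. Here $\nu=\nu(n,bt,t)$.*

*Proof.* See the Appendix. ∎

**Remark 2.** The first model contains finite-precision versions of the request-and-reply protocol of [1] and of push-sum [6]. Moreover, a "measurement" in Lemma 1 may be a whole local data set. For $\ell$ samples with Gaussian noise one can take $B^2=\ell h^2$, because, given the locations, $|Z|^2/(\ell h^2)$ is at most a convex combination of squared standard Gaussians. So for $t\ge\log n$, the worst network is worth only $O(b\ln^2(e+n/b))$ *agents*. With tuples of polylogarithmic length, no protocol can guarantee more than a polylogarithmic gain over adopting a single agent's estimate.

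## 4 Numerical illustration

The table evaluates (1) for $n=10^6$. The entries are values of the formula, not simulation results, and ignore the constants in Theorem 1.

| | $t=1$ | $t=2$ | $t=3$ | $t=4$ | $t=8$ | $t\to\infty$ |
|---|---|---|---|---|---|---|
| $b=10^2$ | $10^6$ | 19,800 | 6,160 | 3,600 | 1,730 | 921 |
| $b=10^4$ | $10^6$ | 181,000 | 110,000 | 86,800 | 62,400 | 46,200 |

For $n\gg b$, one layer of relays reduces $n$ to order $(nb)^{1/2}$, and two layers reduce it to order $(nb^2)^{1/3}$. The value decreases with $t$ because $n$ is held fixed, and a longer horizon allows longer routes.

The loss needs both short messages and an unknown scenario. With unlimited messages, flooding gives the centralized rate $n^{-2/(d+2)}$. With a known scenario, the agents can add cell sums along a time-respecting tree rooted at $k$. This gives the same rate with $b$ of order $n^{d/(d+2)}$ times a logarithm. For $d=1$, not knowing the scenario thus raises the required message length from about $n^{1/3}$ to order $n$.

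## 5 Conclusions

We have determined the minimax cost of double counting for Lipschitz regression over unknown, changing networks. Once the horizon exceeds $\log(n/b)$, the best protocol extracts the equivalent of $\Theta(b\ln(1+n/b))$ measurements from $n$ accessible ones. For shorter horizons, (1) gives the exact exponents.

Two logarithmic gaps remain in the sample-size term: the factor $a$ for short horizons, and the factor $\ln(e+n/b)$ when the noise is known to be Gaussian. The result is also a worst case over scenarios. The hard ones contain relays that do not observe the region of interest, and we have not determined the rate when every agent observes it. The lower bound is not claimed for a fixed network with reliable two-way links, where agents can in time build a spanning tree.

## Appendix

*Proof (of Lemma 1).* In both cases of the lemma, $\mathbb E|Z|^2\le3B^2$. If $n<8b$, link $n$ measuring agents directly to $k$. Then $\operatorname{tr}I\le3nB^2\le CB^2\nu$ by (2). So assume $n\ge8b$, and put
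$$\tau=\min\{t,\lfloor\log_8(n/b)\rfloor\},\qquad q=(n/b)^{1/\tau}\ge8,\qquad D_j=\lceil bq^j\rceil .$$
If $\tau=t$, then $\nu\ge b\tau(q-1)$. If $\tau<t$, then $q<64$ and $\tau\le\ln(n/b)$. Hence
$$\tau bq\le C\nu,\qquad \sum_{j=1}^{\tau-1}2D_j\le\frac{4bq^\tau}{q-1}\le\frac{4n}7. \tag{6}$$

*Step 1: the scenario.* Fix disjoint layers $V_0,\dots,V_{\tau-1}$ not containing $k$, with $|V_0|=2n$ and $|V_j|=|V_{j-1}|-2D_j$. By (6), every layer has more than $n$ agents. Each agent of $V_0$ takes one measurement at time $0$, and there are no other measurements. Independently for $j=1,\dots,\tau-1$:

- choose uniformly a sequence of distinct agents $u_{i,e}\in V_{j-1}$, for $1\le i\le D_j$ and $e\in\{0,1\}$, called the *core* of $V_{j-1}$;
- choose a uniform bijection $\operatorname{par}$ from $V_j$ to the remaining agents of $V_{j-1}$;
- for each $v\in V_j$ draw independent fair bits $\sigma_{v,i}$, and link $v$ in $\mathcal G_j$ to $\operatorname{par}(v)$ and to the $D_j$ agents $u_{i,\sigma_{v,i}}$.

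The graph $\mathcal G_\tau$ links $k$ to all of $V_{\tau-1}$, and later graphs are empty. Following $\operatorname{par}$ back from an agent $v$ leads to a measurement $\omega_v$. Distinct agents in a layer have distinct measurements, so $|A_{k,t}|\ge n$.

*Step 2: the observation.* Condition on all coins of the protocol, and regard them as observed. For $v\in V_j$, let $T_v$ be its message in round $j+1$. This is its only message that can influence $k$. For $j\ge1$, agent $v$ hears nothing before round $j$, so
$$T_v=f_v\big(\{(u,T_u):u\in\mathcal N_{v,j}\}\big) \tag{7}$$
for a fixed function $f_v$. The messages $T_u$, $u\in V_{j-1}$, are independent of the choices that define $\mathcal G_j$ and the later graphs.

The observation consists of all cores and bijections, the messages of all core agents, and the messages of $V_{\tau-1}$. It does not contain the bits $\sigma$. It determines the view of $k$.

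Let $\mathcal H_j$ consist of all cores and bijections, together with the messages of the cores of $V_0,\dots,V_{j-1}$. We claim that, given $\mathcal H_j$:

- the pairs $(\omega_v,T_v)$, $v\in V_j$, are independent;
- each $\omega_v$ has law $P_\theta$;
- the law of $T_v$ given $\omega_v$ does not depend on $\theta$.

This is clear for $j=0$. If it holds for $j-1$, revealing the messages of the core of $V_{j-1}$ leaves the other pairs unaffected. By (7), $T_v$ is then a function of $\mathcal H_j$, of $T_{\operatorname{par}(v)}$ and of the bits $\sigma_{v,\cdot}$. This proves the claim for $j$.

Reveal the observed messages layer by layer. By the claim, the likelihood is a product with one factor for each observed message. The score of the factor of $v\in V_j$ is $\mathbb E[Z_v\mid T_v,\mathcal H_j]$, where $Z_v$ is the score of $\omega_v$. These scores are martingale differences, so
$$\operatorname{tr}I(\theta)=\mathbb E\sum_{v\text{ observed}}F_v,\qquad F_v:=\mathbb E\Big[\big|\mathbb E[Z_v\mid T_v,\mathcal H_j]\big|^2\,\Big|\,\mathcal H_j\Big]. \tag{8}$$

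*Step 3: one relay.* Fix $v\in V_j$ with $j\ge1$. Put $u_{0,0}=\operatorname{par}(v)$, and draw $u_{0,1}$ uniformly from the other non-core agents of $V_{j-1}$. For $e\in\{0,1\}$, let $\Gamma_e$ be the law of (7) when $u_{0,e}$ is used as the parent and only the bits $\sigma_{v,\cdot}$ are random. Thus $\Gamma_e$ is a random probability vector, determined by $\mathcal H_j$ and $(u_{0,e},T_{u_{0,e}})$.

The agents $u_{i,e}$, $0\le i\le D_j$, form a uniform sequence of distinct members of $V_{j-1}$, independent of that layer's messages. Lemma 3 below, applied conditionally on these messages, gives
$$\mathbb E\big|\sqrt{\Gamma_0}-\sqrt{\Gamma_1}\big|^2\le3b/D_j,$$
with square roots taken coordinatewise.

Write $\mathbb E_j$ for expectation given $\mathcal H_j$. Let $\alpha=\mathbb E_j\sqrt{\Gamma_0}$ and $\Delta=|\sqrt{\Gamma_0}-\alpha|^2$. Both vectors are non-negative with norm at most one, so $\Delta\le2$. By Step 2, $\Gamma_0$ and $\Gamma_1$ are independent given $\mathcal H_j$. Hence $\mathbb E_j\Delta\le\mathbb E_j|\sqrt{\Gamma_0}-\sqrt{\Gamma_1}|^2$, and so $\mathbb E\Delta\le3b/D_j$.

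Since $\mathbb E_jZ_v=0$, the Cauchy–Schwarz inequality gives, for each message $z$,
$$\begin{aligned}\big|\mathbb E_j[Z_v\Gamma_0(z)]\big|^2&=\Big|\mathbb E_j\Big[Z_v\big(\sqrt{\Gamma_0(z)}-\alpha(z)\big)\big(\sqrt{\Gamma_0(z)}+\alpha(z)\big)\Big]\Big|^2\\&\le\mathbb E_j\Big[|Z_v|^2\big(\sqrt{\Gamma_0(z)}-\alpha(z)\big)^2\Big]\cdot4\,\mathbb E_j\Gamma_0(z).\end{aligned}$$
Now $F_v=\sum_z|\mathbb E_j[Z_v\Gamma_0(z)]|^2/\mathbb E_j\Gamma_0(z)$, where the sum is over messages of positive probability. Therefore $\mathbb EF_v\le4\,\mathbb E[|Z_v|^2\Delta]$. If $|Z|\le B$, this yields
$$\mathbb EF_v\le12B^2b/D_j. \tag{9}$$

In the second case of the lemma, split according to whether $|Z_v|^2\le\beta B^2$, with $\beta=4\ln(e+n/b)$. This gives
$$\mathbb E[|Z_v|^2\Delta]\le\beta B^2\,\mathbb E\Delta+CB^2e^{-\beta/4}.$$
As $e^{-\beta/4}\le b/n\le b/D_j$, inequality (9) holds with an extra factor $C\ln(e+n/b)$.

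*Step 4: summation.* At most $4bq^{j+1}$ agents of $V_j$ are observed. They are the $2D_{j+1}$ core agents if $j<\tau-1$, and at most $2n=2bq^\tau$ agents if $j=\tau-1$. Their choice is independent of $(F_v)_{v\in V_j}$.

For $j=0$ use $\mathbb EF_v\le3B^2$, and for $j\ge1$ use (9). Each layer then contributes at most $48B^2bq$ to (8), times the extra factor in the second case. There are $\tau$ layers, so (6) completes the proof. ∎

*Proof (of Corollary 1).* It suffices to obtain (7) in each model, with the messages of a layer independent of the later wiring.

In the first model, give each $u\in V_{j-1}$ an auxiliary *hub*, and one auxiliary *port* $(u,v)$ for each $v\in V_j$. Replace round $j<\tau$ by three rounds. First $u$ is linked only to its hub, and we call its message $T_u$. Then the hub is linked to all its ports. Finally, port $(u,v)$ is linked to $v$ exactly when $u$ was a neighbor of $v$ in the original $\mathcal G_j$.

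The first two graphs are deterministic. So what a linked port tells $v$ is a function of $(u,v,T_u)$, and (7) holds. The construction uses $3\tau-2$ rounds and at most $9n^2t$ agents, so we may take $\tau$ as in Lemma 1 with $\lceil t/3\rceil$ in place of $t$. For $t\ge\log(n/b)$, we still have $\nu(n,b,\lceil t/3\rceil)\le Cb\ln(1+n/b)$.

In the second model, direct all links towards $k$ and keep them working in every round. Let $T_v$ be the entire sequence of broadcasts of $v$. It has $bt$ bits and satisfies (7), so the proof of Lemma 1 applies with $bt$ in place of $b$. ∎

*Proof (of Lemma 2).* Fix the cell of $x$. The error is at most $2$ and $S\le2n_x$, so we may assume $n_x\ge4$. We first analyze the algorithm without the bit limit. The listed sets and the unions of initial segments depend only on the scenario and the locations. They form a family $\mathcal A$ of at most $2^{2\Lambda}$ nonempty sets.

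*Step 1: clocks and responses.* For $A\in\mathcal A$, a clock coordinate is at least $\lfloor\log|A|\rfloor$ with probability at least $1-1/e$. It is at least $\lceil\log(4|A|)\rceil$ with probability at most $1/4$. By Hoeffding's inequality,
$$|A|/2<2^{\operatorname{lev}(A)}<4|A| \tag{10}$$
except with probability $2e^{-J/30}$. Also $\mathbb Ee^{|y|}\le e^3$, so
$$\sum_{i\in A}|y_i|\le3|A|+K \tag{11}$$
except with probability $e^{-K}$. Hence (10) and (11) hold for all $A\in\mathcal A$, except with probability $C2^{-\Lambda}$.

*Step 2: message length.* Let $\rho=(\operatorname{lev}(A)-\log K)_+$ be the lowest kept scale. Split the $Q$ bit positions into $K$ equal blocks. For each block, list the ones of all kept bitmaps and then write a terminating bit. A one at scale $\rho+j$ is described by a continuation bit, its position within the block, its weight type, and $j$ in unary.

The length is at most $K+CaV$, where $V$ is the sum of $j+1$ over all ones. Given clocks and data satisfying (10) and (11), the bits are independent. The expected number of ones at scale $\rho+j$ is at most $2^{-\rho-j}(4|A|+K)\le9K2^{-j}$. Therefore
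$$\mathbb Ee^{V/2}\le\exp\Big(9K\sum_{j\ge0}2^{-j}e^{(j+1)/2}\Big)\le e^{CK},$$
and $V\le CK$ except with probability $e^{-K}$. Since $K\ge\Lambda^2$, the clock and accumulators take $O(aK)$ bits.

For a suitable absolute $C_1$, all tuples thus fit, except with probability $C2^{-\Lambda}$. The exceptional events of Steps 1 and 2 add at most $C2^{-\Lambda}\le C/(1+S)$ to the mean squared error.

*Step 3: accumulated weight.* Condition on clocks satisfying (10), and let $A$ be the part of $A_{k,t}$ in the cell. Trace the accumulators of $k$ back through the tuples from which they were copied. The trace ends at a single measurement or an empty set, whose level is at most $1$. So each level $r=2,\dots,\operatorname{lev}(A)$ was added exactly once, in one of at most $t$ merges. The corresponding sets $U_r$ and scales $p_r$ are now deterministic.

The set $U_r$ has level at least $r$, and is a union of two sets of level below $r$. By (10),
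$$2^{r-2}<|U_r|<2^{r+1}. \tag{12}$$
Put $\lambda_r=2^{r-p_r}$ and $W=\sum_r\lambda_r$. If level $r$ was added in a merge with largest input level $r_0$, then
$$\lambda_r=K\min\{2^{r-r_1},2^a\},\qquad r_1=\max\{r_0,\log K\}.$$
So $\lambda_r=2^r$ for $r\le\log K$, and $\lambda_r\ge K$ for $r>\log K$. Each merge adds at most $a-1$ levels $r>\log K$ with $\lambda_r<2^aK$. Since $\operatorname{lev}(A)>\log n_x-1$, these facts give $W\ge cS$. Also $W\ge\lambda_2=4$.

*Step 4: the error.* For $\circ\in\{0,+,-\}$, let $\mu_r^\circ=2^{-p_r}\sum_{i\in U_r}w_i^\circ$. By (12), $\mu:=\sum_r\mu_r^0\ge W/4$ and $\mathbb E\mu_r^\circ\le4\lambda_r$. Write
$$\psi=\mu\,m(x)+E_1+E_2+E_3,\qquad\kappa=\mu+E_4,$$
where
$$E_1=\sum_r2^{-p_r}\sum_{i\in U_r}\big(m(\xi_i)-m(x)\big),\qquad E_2=\sum_r2^{-p_r}\sum_{i\in U_r}\eta_i,$$
and $E_3,E_4$ are the errors due to the bitmaps and to rounding.

Clearly $|E_1|\le Lh\mu$. Since $\lambda_r\le\min\{2^r,W\}$, the triangle inequality in $L^2$ gives
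$$\|E_2\|_{L^2}\le\sqrt2\sum_r\lambda_r2^{-r/2}\le C\sqrt W .$$

Now condition also on data satisfying (11). Then $\mu_r^\circ\le6\lambda_r+K\le Q/4$. The count $X_r^\circ$ used at level $r$ is binomial with parameters $Q$ and $1-e^{-\mu_r^\circ/Q}$, so Lemma 4 applies. There are at most $\Lambda\le Q$ levels, so the squared bias of $\sum_rg(X_r^\circ)$ is at most
$$C\Big(\sum_r\mu_r^\circ/Q\Big)^2\le C\sum_r\mu_r^\circ .$$
Different scales are independent, so its variance is at most
$$4\sum_p\Big(\sum_{r:\,p_r=p}\sqrt{\mu_r^\circ}\Big)^2 .$$
By Minkowski's inequality, the mean of this expression over the data is at most $16\sum_p\big(\sum_{r:\,p_r=p}\sqrt{\lambda_r}\big)^2$. For fixed $p$ the $\lambda_r$ are distinct powers of two, so this is at most $CW$. Rounding contributes at most $\Lambda/K\le1$. Thus $E_3$ and $E_4$, restricted to the event (11), have second moments at most $CW$.

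If $|E_4|\le\mu/2$, the estimation error is at most $2(|E_1|+\dots+|E_4|)/\mu$. Otherwise it is at most $2\le4|E_4|/\mu$. In both cases
$$|\hat m_{k,t}(x)-m(x)|\le2Lh+4\big(|E_2|+|E_3|+|E_4|\big)/\mu .$$
Squaring and taking expectations gives $C(L^2h^2+1/W)$, which completes the proof. ∎

The following two lemmas were used above. The first adapts the information and Hellinger argument of [21]. The use of Fisher information with the van Trees inequality for communication lower bounds follows [22].

**Lemma 3.** *Let $f$ map the $(D+1)$-element subsets of a finite set to $\{0,1\}^b$. Let $(u_{i,e})$, for $0\le i\le D$ and $e\in\{0,1\}$, be a uniform sequence of distinct elements, and let $\sigma_0,\dots,\sigma_D$ be independent fair bits. Let $\Gamma_e$ be the law of $T=f(\{u_{i,\sigma_i}\}_{i=0}^D)$ given the sequence and $\sigma_0=e$. Then $\mathbb E|\sqrt{\Gamma_0}-\sqrt{\Gamma_1}|^2\le3b/D$.*

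*Proof.* For each fixed sequence, independence of the bits gives $\sum_iI(\sigma_i;T)\le H(T)\le b\ln2$. The $D+1$ pairs are exchangeable, and $f$ sees only an unordered set. So the mean of $I(\sigma_0;T)$ over the sequence is at most $b\ln2/(D+1)$.

Let $\bar\Gamma=(\Gamma_0+\Gamma_1)/2$. The standard inequality $\mathrm{KL}(P\|P')\ge|\sqrt P-\sqrt{P'}|^2$ gives
$$I(\sigma_0;T)=\tfrac12\sum_e\mathrm{KL}(\Gamma_e\|\bar\Gamma)\ge\tfrac12\sum_e\big|\sqrt{\Gamma_e}-\sqrt{\bar\Gamma}\big|^2\ge\tfrac14\big|\sqrt{\Gamma_0}-\sqrt{\Gamma_1}\big|^2 .$$
Since $4\ln2<3$, the claim follows. ∎

**Lemma 4.** *Let $X$ be binomial with parameters $Q$ and $1-e^{-\mu/Q}$, where $0\le\mu\le Q/4$. Then $\operatorname{Var}g(X)\le4\mu$ and $|\mathbb Eg(X)-\mu|\le16\mu/Q$.*

*Proof.* The function $g$ is $2$-Lipschitz and $\operatorname{Var}X\le\mu$, which gives the first bound. Let $x_0=\mathbb EX\le Q/4$, so that $g(x_0)=\mu$. For all $x\in[0,Q]$,
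$$|g(x)-g(x_0)-g'(x_0)(x-x_0)|\le16(x-x_0)^2/Q .$$
For $x\le Q/2$ this follows from $g''\le4/Q$. For $x>Q/2$ the left side is at most $4(x-x_0)$, and $x-x_0\ge Q/4$. Taking expectations gives the second bound. ∎

## References

[1] P. Wachel, K. Kowalczyk, C. R. Rojas. Decentralized diffusion-based learning under non-parametric limited prior knowledge. *European Journal of Control* 75:100912, 2024. arXiv:2305.03295.

[2] K. Kowalczyk, P. Wachel, C. R. Rojas. Kernel-based learning with guarantees for multi-agent applications. arXiv:2404.09708, 2024.

[3] S. J. Julier, J. K. Uhlmann. A non-divergent estimation algorithm in the presence of unknown correlations. *American Control Conference*, 1997.

[4] M. Reinhardt, B. Noack, P. O. Arambel, U. D. Hanebeck. Minimum covariance bounds for the fusion under unknown correlations. *IEEE Signal Processing Letters*, 2015.

[5] C. Cros, P.-O. Amblard, C. Prieur, J.-F. Da Rocha. Optimality of split covariance intersection fusion. arXiv:2307.14741, 2023.

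[6] D. Kempe, A. Dobra, J. Gehrke. Gossip-based computation of aggregate information. *FOCS*, 2003.

[7] P. Flajolet, G. N. Martin. Probabilistic counting algorithms for data base applications. *Journal of Computer and System Sciences*, 1985.

[8] S. Nath, P. B. Gibbons, S. Seshan, Z. Anderson. Synopsis diffusion for robust aggregation in sensor networks. *SenSys*, 2004.

[9] D. Mosk-Aoyama, D. Shah. Fast distributed algorithms for computing separable functions. *IEEE Transactions on Information Theory*, 2008.

[10] S. Pettie, D. Wang. Information theoretic limits of cardinality estimation: Fisher meets Shannon. *STOC*, 2021. arXiv:2007.08051.

[11] Y. Zhu, J. Lafferty. Distributed nonparametric regression under communication constraints. *ICML*, 2018.

[12] B. Szabó, H. van Zanten. Adaptive distributed methods under communication constraints. *Annals of Statistics*, 2020.

[13] D. Yuan, T. Guo, Z. Huang. Distributed nonparametric estimation: from sparse to dense samples per terminal. arXiv:2501.07879, 2025.

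[14] F. Kuhn, R. Oshman. The complexity of data aggregation in directed networks. *DISC*, 2011.

[15] B. Chen, H. Yu, Y. Zhao, P. B. Gibbons. The cost of fault tolerance in multi-party communication complexity. *PODC*, 2012.

[16] K. Dasaratha, K. He. Aggregative efficiency of Bayesian learning in networks. arXiv:1911.10116.

[17] C. Estan, G. Varghese, M. Fisk. Bitmap algorithms for counting active flows on high-speed links. *IEEE/ACM Transactions on Networking*, 2006.

[18] E. Cohen. All-distances sketches, revisited: HIP estimators for massive graphs analysis. *IEEE Transactions on Knowledge and Data Engineering*, 2015.

[19] D. Ting. Streamed approximate counting of distinct elements: beating optimal batch methods. *KDD*, 2014.

[20] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[21] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

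[22] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 2020.
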